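# Can Favorable Data Replace Completeness in Batch Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch value-function approximation can fail when the function class is only realizable, even if the data cover every reachable state. The known lower bounds choose the data distribution against the learner. We ask what happens when it is chosen in the learner's favor, by someone who knows the dynamics. For environments made of many copies of a finite MDP, we show that the sample complexity is $\epsilon^{-p^\star+o(1)}$, where $p^\star$ is an explicit $L^p$ quantity of the dynamics. If every policy induces an irreducible chain, there is a dichotomy: $p^\star=2$ when actions only control how long the agent stays in a state, and $p^\star=\Theta(1/(1-\gamma))$ otherwise. Even copies of a $2\times2$ gridworld, with two candidate functions and constant accuracy, require $\exp(\Omega(1/(1-\gamma)))$ samples under every data distribution.

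## 1 Introduction and Related Work

In batch value-function approximation, a learner receives independent transitions from a data distribution $\mu$ and a class $\mathcal F$ of candidate value functions. It must return a near-optimal policy. Chen and Jiang (2019) examined the two assumptions behind the usual guarantees.

**Concentratability** asks $\mu$ to dominate, up to a factor $C$, every distribution that a policy can generate. Chen and Jiang proved that it cannot be dropped, and their lower bound applies to the *most favorable* $\mu$. It therefore locates the difficulty in the environment.

**Completeness** asks $\mathcal F$ to be closed under the Bellman update. Chen and Jiang conjectured that it cannot be weakened to realizability, $Q^\star\in\mathcal F$. Foster et al. (2022) proved the conjecture, and Jia et al. (2024) proved a version for policy evaluation from trajectories. Both proofs build a particular misleading $\mu$, and this choice matters. For example, the instances of Jia et al. are block MDPs with few latent states. In such MDPs, data spread evenly over the latent states let the algorithm of Xie and Jiang (2021) succeed with realizability alone.

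So the standard applied to the first assumption has not been applied to the second:

> *If an environment admits a small $C$, and someone who knows its dynamics picks $\mu$, is realizability enough?*

For evaluating one policy, favorable data do exist. Stationary on-policy data make the Bellman operator an $L^2$ contraction (Tsitsiklis and Van Roy, 1997), and occupancy weighting removes the need for completeness (van der Laan and Kallus, 2025). We show that control is different. Our results are as follows.

1. We define a coefficient $\omega_p$ of the dynamics and the data. In any MDP with $\gamma\omega_p<1$, a minimax algorithm needs only realizability and on the order of $\epsilon^{-p}$ samples (Section 3).
2. For environments made of many copies of an arbitrary finite MDP, this coefficient gives the exact exponent of $1/\epsilon$. This holds both for a given data distribution and for the most favorable one (Section 4).
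3. When all policies induce irreducible chains, favorable data give polynomial sample complexity if and only if actions have no influence on where the agent goes when it leaves a state (Section 5.1).
4. Copies of the $2\times2$ gridworld admit $C\le16$, yet their best exponent is asymptotically $0.139\ldots/(1-\gamma)$. At constant accuracy, every $\mu$ requires exponentially many samples in the horizon (Section 5.2).

The last result also improves what is known for a single mixture of admissible distributions. There, the bound of Foster et al. (2022, Theorem 2) is exponential in $\min\{C,1/(1-\gamma)\}$, at an accuracy of order $1-\gamma$ relative to the value range. The example of Jia et al. has concentratability $O(H^3)$ at horizon $H$. Here both $C$ and the relative accuracy are constants.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has finite state and action spaces $\mathcal S,\mathcal A$, a discount $\gamma$, an initial distribution, and a kernel $P$. The kernel may be substochastic, in which case the missing probability ends the episode.

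For $f:\mathcal S\times\mathcal A\to[0,1]$, let $\pi_f$ be a deterministic greedy policy and let $V_f(s)=\max_af(s,a)$, with $V_f(\mathrm{end})=0$. Rewards may be random and may depend on the outcome of the transition. They are normalized so that $r+\gamma V_f(s')\in[0,1]$ for every such $f$.

The Bellman update is $(\mathcal Tf)(s,a)=\mathbb E[r+\gamma V_f(s')\mid s,a]$. Its fixed point is $Q^\star$, and we write $V^\star=V_{Q^\star}$ and $\pi^\star=\pi_{Q^\star}$. The expected return of $\pi$ is $v^\pi$, and the optimal return is $v^\star$. For a deterministic policy, write $P^\pi(s'|s)=P(s'|s,\pi(s))$ and $\mu^\pi(s)=\mu(s,\pi(s))$.

### 2.2 Batch Value-Function Approximation

The learner receives a finite class $\mathcal F\ni Q^\star$ of $[0,1]$-valued functions and $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. The distribution $\mu$ has *concentratability* $C$ if $\Pr^\pi[s_h=s,a_h=a]\le C\mu(s,a)$ for all $h,s,a$ and all nonstationary policies $\pi$.

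### 2.3 Environments with Many Contexts

A *base* consists of a finite set $\mathcal Z$, an action set with $|\mathcal A|\ge2$, a stochastic kernel $\Gamma(z'|z,a)$, and a fully supported distribution $\eta$ on $\mathcal Z$. For $\gamma\in[1/2,1)$ and $N\ge1$, it defines the following environment with discount $\gamma$.

- At the start state $s_0$, one action *enters*: it moves to $(x,z)$, where the context $x$ is uniform on $[N]$ and $z\sim\eta$. The other actions end the episode.
- At $(x,z)$, action $a$ ends the episode with probability $1-\gamma$. Otherwise it moves to $(x,z')$ with $z'\sim\Gamma(\cdot|z,a)$.
- Only the ending transition is rewarded. Its reward is Bernoulli with an arbitrary mean $b(s,a)$, called the *payoff*.

One can think of a game whose stages share their mechanics but have different payoffs. Inside a context the effective discount is $\beta:=\gamma^2$. Spreading half of $\mu$ uniformly over the actions at $s_0$, and half uniformly over the other pairs, gives $C\le2|\mathcal Z||\mathcal A|$ for every $N$. Under completeness, these environments therefore have polynomial sample complexity.

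**Definition 1 (Favorable sample complexity).** Fix $K\ge2$. Let $n^\star(\epsilon)$ be the least $n$ such that, for every $N$, some distribution $\mu$ and some algorithm have the following property. For every payoff, every $\mathcal F\ni Q^\star$ with $|\mathcal F|\le K$, and every renaming of the states and of the actions at each state, the algorithm returns an $\epsilon$-optimal policy with probability at least $2/3$ when given $\mathcal F$ and $n$ samples under the new names.

For positive weights $\xi$ on $\mathcal Z\times\mathcal A$, define $n_\xi(\epsilon)$ in the same way, but require $\mu$ to be proportional to $\xi$ within each context.

Three remarks explain the definition.

1. Renaming keeps the algorithm from having the model built in. It can still recognize repeated states and read the whole of $\mathcal F$, so it is not limited to the value profiles of Chen and Jiang.
2. The distribution $\mu$ is arbitrary, but it is fixed before the payoff and $\mathcal F$, as in the usual guarantees under concentratability. Otherwise it could sit on a small random set of states and supply repeated samples from each, which the one-path setting of Chen and Jiang excludes.
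3. Random rewards are a convenience. Ending transitions can instead lead to two absorbing states with deterministic rewards $1-\gamma$ and $0$. This multiplies all values by $\gamma$ and preserves the lower bounds up to that factor in $\epsilon$.

## 3 A Minimax Algorithm That Only Needs Realizability

### 3.1 Testing Against Disagreements

Without completeness we cannot estimate $\|f-\mathcal Tf\|$. We can still estimate the correlation of $f-\mathcal Tf$ with any known function. We use powers of the disagreement between $f$ and a competitor $g$:
$$u_{f,g}(s,a):=\mathbb I[a=\pi_f(s)]\,\big(f(s,a)-g(s,a)\big)_+ .$$
For $g=Q^\star$, this correlation is at least a current error minus a discounted next-state error. The following coefficient compares the two.

**Definition 2.** For $p\ge2$ and positive weights $\mu$, let
$$\omega_p(P,\mu):=\max_{\pi:\mathcal S\to\mathcal A}\ \max_{w\ge0,\ w\ne0}\ \frac{\sum_s\mu^\pi(s)\,w(s)^{p-1}(P^\pi w)(s)}{\sum_s\mu^\pi(s)\,w(s)^p}.\tag{1}$$

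Given $p$ and a number $\kappa<1$, the algorithm returns the greedy policy of $\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\mathcal L(f;g)$. Here $\mathcal L(f;g)$ is the sample average of
$$\big(u_{f,g}^{p-1}-u_{g,f}^{p-1}\big)\big(f(s,a)-r-\gamma V_f(s')\big)-\frac{1-\kappa}{2}\big(u_{f,g}^p+u_{g,f}^p\big).\tag{2}$$
It uses no helper class, and it sees states only through their value profiles.

### 3.2 Analysis

**Theorem 1.** *In any MDP, suppose that $Q^\star\in\mathcal F$, that $\mu$ has concentratability $C$, and that $\gamma\,\omega_p(P,\mu)\le\kappa<1$. With probability at least $1-\delta$,*
$$v^\star-v^{\pi_{\hat f}}\le\frac{2}{1-\gamma}\left(\frac{56\,C\ln(2|\mathcal F|/\delta)}{(1-\kappa)^2\,n}\right)^{1/p}.$$

The proof is in Appendix A. For a base, abbreviate $\omega_p(\xi):=\omega_p(\Gamma,\xi)$. We will use three elementary facts.

**Lemma 2.**

*(a) If $\xi^\pi\Gamma^\pi\le c\,\xi^\pi$ entrywise for every $\pi$, then $\omega_p(\xi)\le c^{1/p}$.*

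*(b) The quantity $\omega_p(\xi)^p$ is nonincreasing in $p$.*

*(c) The set of positive $\xi$ with $\beta\omega_p(\xi)<1$ is convex.*

*Proof.* (a) Jensen's inequality gives $\|\Gamma^\pi w\|_{p,\xi^\pi}^p\le c\|w\|_{p,\xi^\pi}^p$. Now apply Hölder's inequality in (1).

(b) Let $q>p$. Draw $z$ proportionally to $\xi^\pi w^q$, draw $z'\sim\Gamma^\pi(\cdot|z)$, and put $Y=w(z')/w(z)$. The ratio (1) equals $\mathbb EY$ for $(w,q)$. For $(w^{q/p},p)$ it equals $\mathbb E[Y^{q/p}]\ge(\mathbb EY)^{q/p}$.

(c) The condition is a family of strict linear inequalities in $\xi$. ∎

## 4 On the Exponent

Define
$$p(\xi):=\inf\{p\ge2:\ \beta\,\omega_p(\xi)<1\},\qquad p^\star:=\inf_{\xi>0}p(\xi).$$
Both are finite by Lemma 2(a). No algorithm and no data distribution improve on the resulting exponents.

**Theorem 3 (Exact exponent).** *Fix a base, $\gamma$, $K$, and positive weights $\xi$. As $\epsilon\to0$,*
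$$n^\star(\epsilon)=\epsilon^{-p^\star+o(1)}\qquad\text{and}\qquad n_\xi(\epsilon)=\epsilon^{-p(\xi)+o(1)}.$$

### 4.1 Lower Bound

We first describe the idea. Suppose that $(\pi,w)$ makes the ratio in (1) equal to $1/\beta$. In context $x$, perturb the value function by $c_xw$, where the scale has the tail $\Pr[c_x\ge c]=(\epsilon/c)^p$.

A value profile shows the product $c_xw(z)$ but not its factors. Among states with a given product, the base state $z$ has weight proportional to $\xi^\pi(z)w(z)^p$. Under these weights the perturbation satisfies the Bellman equation on average, so it is hard to detect. It must be truncated once it reaches constant size, but only an $\epsilon^p$ fraction of the data lies there.

The following construction makes this precise when $\mu$ varies from one context to another.

**Ladders.** Fix a fully supported $\mu$, a nonempty set $X$ of contexts, a ratio $\rho>1$, and an integer $L\ge0$. A *ladder* assigns to each $x\in X$ a policy $\pi_x:\mathcal Z\to\mathcal A$ and heights $\ell_x:\mathcal Z\to\{0,-1,-2,\dots\}\cup\{-\infty\}$ with maximum $0$.

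Draw independent offsets $j_x$ with $\Pr[j_x\ge j]=\rho^{-j}$ for $j=0,1,\dots$. The *level* $\mathrm{lev}(x,z)$ is $j_x+\ell_x(z)$ clipped to $\{0,\dots,L\}$. For $0<i<L$,
$$\Pr[\mathrm{lev}(x,z)=i]=(1-1/\rho)\,\rho^{-i}\rho^{\ell_x(z)}.\tag{3}$$

Independently of the offsets, draw $(x,z)\in X\times\mathcal Z$ proportionally to $\mu((x,z),\pi_x(z))$, and then draw $z'\sim\Gamma^{\pi_x}(\cdot|z)$. Averaging over the offsets as well, define a Markov chain on levels by
$$G(i,i')=\Pr[\mathrm{lev}(x,z')=i'\mid\mathrm{lev}(x,z)=i].$$
The *potential* of the ladder is the solution of
$$\varphi(L)=1,\qquad\varphi(i)=\beta\sum_{i'}G(i,i')\varphi(i')\quad(i<L).\tag{4}$$
Equivalently, $\varphi(i)=\mathbb E_i[\beta^{T_L}]\in[0,1]$, where $T_L$ is the time at which $G$ hits $L$.

**Lemma 4.** *Fix $\rho$, $L$, and $\sigma,\varphi_0\in(0,1]$. Suppose that for every $N$, every fully supported $\mu$, and every $X$, some ladder satisfies:*

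*(i) $\sigma\,|\varphi(\mathrm{lev}(x,z))-\beta\varphi(\mathrm{lev}(x,z'))|\le(1-\gamma)/16$ for all $x\in X$, all $z,z'$, and all offsets;*

*(ii) $\mathbb E_{j_x,\,z\sim\eta}\,\varphi(\mathrm{lev}(x,z))\ge\varphi_0$ for all $x\in X$.*

*Then $n^\star(\epsilon)>\rho^L$ whenever $\epsilon\le\gamma\sigma\varphi_0/12$. The same holds for $n_\xi$ if the hypothesis is only assumed for $\mu$ proportional to $\xi$ within each context.*

Appendix B proves the lemma, and Appendix C derives Theorem 3 from it.

### 4.2 Connection to TD Learning

The matrix $\mathrm{diag}(\xi^\pi)(I-\beta\Gamma^\pi)$ is the "key matrix" of temporal-difference learning. Its positive definiteness makes linear TD stable for any features (Sutton et al., 2016). Essentially the same condition is necessary for *any* algorithm to attain the parametric exponent.

**Corollary 5.** *We have $n_\xi(\epsilon)=\epsilon^{-2+o(1)}$ if and only if $w^\top\mathrm{diag}(\xi^\pi)(I-\beta\Gamma^\pi)w\ge0$ for every deterministic $\pi$ and every $w\in\mathbb R^{\mathcal Z}$.*

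*Proof.* Replacing $w$ by $|w|$ cannot increase the quadratic form, so the condition says that $\beta\omega_2\le1$. If it holds, Lemma 2(b) gives $\beta\omega_p\le\beta^{1-2/p}<1$ for all $p>2$. If it fails, a violating pair $(\pi,w)$ gives $\beta\omega_p>1$ for all $p$ near $2$, so $p(\xi)>2$. ∎

## 5 On Favorable Data

### 5.1 A Dichotomy

By Lemma 2(a), data that are stationary for all policies at once give exponent $2$. To measure how far a base is from admitting such data, let $\bar\xi^\pi$ be $\xi^\pi$ normalized to a probability vector. Define the *imbalance*
$$\Delta:=\inf_{\xi>0}\max_\pi\ \mathrm{TV}\big(\bar\xi^\pi\Gamma^\pi,\ \bar\xi^\pi\big).$$
Any positive imbalance has an exponential cost, even at constant accuracy.

**Theorem 6.** *If $\Delta>0$ and $\epsilon\le\Delta/3072$, then*
$$n^\star(\epsilon)\ \ge\ \frac23\left(\frac{\Delta}{3072\,\epsilon}\right)^{\Delta^2/(25(1-\gamma))}.$$

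The proof is in Appendix D.

Now suppose that $|\mathcal Z|\ge2$ and that every $\Gamma^\pi$ is irreducible. Call the base *steerable* if, at some $z$, the law of $z'$ conditioned on $z'\ne z$ depends on the action.

**Theorem 7 (Dichotomy).** *For such a base, with constants depending only on the base:*

- *If it is not steerable, then $p^\star=2$ and $n^\star(\epsilon)=O\big(\ln K/((1-\gamma)^5\epsilon^2)\big)$.*
- *If it is steerable, then $\Delta>0$ and*
$$\frac{\Delta^2}{25(1-\gamma)}\le p^\star\le\max\Big\{2,\ \frac{\ln|\mathcal A|}{2(1-\gamma)}\Big\}.$$

*Proof.* Let $e_z$ be the point mass at $z$. If the base is not steerable, then
$$\Gamma(\cdot|z,a)=(1-c(z,a))\,e_z+c(z,a)\,J(\cdot|z)$$
for some $c>0$ and some irreducible kernel $J$. Let $m$ be stationary for $J$, and set $\xi(z,a)=m(z)/c(z,a)$. Then $\xi^\pi\Gamma^\pi=\xi^\pi$ for every $\pi$, so $\omega_2(\xi)\le1$. Bound (6) in Appendix C, with $p=2$ and $\kappa_0=\beta$, gives the first claim.

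For the second claim, suppose that $\Delta=0$ and take a minimizing sequence $\xi_k$. For each $\pi$, the vector $\bar\xi_k^\pi$ converges to the unique stationary distribution of $\Gamma^\pi$, which is positive. Hence $\xi_k(z,a)/\xi_k(z',a')$ has a positive finite limit whenever $z\ne z'$. Passing through a second state shows the same when $z=z'$.

After rescaling, $\xi_k$ therefore converges to a positive $\xi$ with
$$\sum_z\xi(z,\pi(z))\big(\Gamma(\cdot|z,\pi(z))-e_z\big)=0\quad\text{for all }\pi.$$
Comparing policies that differ only at $z$ shows that $\xi(z,a)(\Gamma(\cdot|z,a)-e_z)$ does not depend on $a$. So the base is not steerable. A steerable base thus has $\Delta>0$, and Theorems 3 and 6 give the lower bound on $p^\star$.

For the upper bound, let $\Gamma^u$ be the kernel of the uniform policy. For $t>0$ put $m=\sum_{h\ge0}(1+t)^{-h}\eta(\Gamma^u)^h$ and $\xi(z,a)=m(z)$. Then $m\Gamma^\pi\le|\mathcal A|\,m\Gamma^u\le|\mathcal A|(1+t)\,m$. Apply Lemma 2(a), let $t\to0$, and use $\ln(1/\beta)\ge2(1-\gamma)$. ∎

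### 5.2 Natural Examples

**A gridworld.** Let the base be the complete bipartite graph with $A$ vertices on each side, where an action chooses the neighbor to move to. For $A=2$ this is the $2\times2$ gridworld. Put $h_p=\beta^p(p-1)^{p-1}/p^p$, which decreases in $p$.

**Proposition 8.** *For this base, $\Delta\ge1-1/A$ and*
$$p^\star=\inf\{p\ge2:\ (A-1)h_p<1-\beta\}.$$
*As $\gamma\to1$, $2(1-\gamma)p^\star$ tends to the positive solution of $ye^y=(A-1)/e$.*

*Proof.* The symmetries of the graph act transitively on state-action pairs. By Lemma 2(c), averaging over them shows that uniform $\xi$ is optimal.

Let $w_1,w_2$ be the maxima of $w$ on the two sides. The maximizing policy in (1) moves to a maximizer on the opposite side. We have
$$w_1^{p-1}w_2+w_2^{p-1}w_1\le w_1^p+w_2^p,\qquad\max_{t\ge0}\,(\beta t^{p-1}w_i-t^p)=h_pw_i^p.$$
Therefore
$$\sum_z\big(\beta w^{p-1}\Gamma^\pi w-w^p\big)(z)\le\big(\beta-1+(A-1)h_p\big)(w_1^p+w_2^p).$$
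Equality holds when $w$ equals $1$ at one vertex of each side and $\beta(p-1)/p$ elsewhere. This proves the formula. Substituting $p=y/(1-\beta)$ gives $h_p/(1-\beta)\to e^{-y-1}/y$, which yields the limit.

For the imbalance, associate with each edge the policy that sends every vertex to the endpoint of that edge on the opposite side. After one step no mass remains outside the edge. Each state-action pair is used by $A$ of these policies, and for $A-1$ of them its state lies outside the edge. Summing over edges shows that some $\bar\xi^\pi$ has mass at least $1-1/A$ outside its edge. ∎

For the $2\times2$ gridworld, which admits $C\le16$, we obtain $(1-\gamma)p^\star\to0.139\ldots$ and
$$n^\star(\epsilon)\ge\tfrac23\,(6144\,\epsilon)^{-1/(100(1-\gamma))}\qquad\text{for }\epsilon\le1/6144.$$
For large $A$ we have $y\sim\ln A$, so the upper bound $\ln|\mathcal A|/(2(1-\gamma))$, whose proof applies to every base, is asymptotically attained.

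**A switch.** Let $\mathcal Z=\mathcal A=\{0,1\}$, where action $a$ moves to state $a$. Give weight $1$ to staying and weight $t$ to moving. The policies that always stay or always move leave $\xi^\pi$ stationary. For the two constant policies, the calculation above shows that $\beta\omega_p<1$ exactly when $th_p<1-\beta$.

Uniform data ($t=1$) thus have the same exponent as the gridworld, while $t=1-\beta$ gives exponent $2$. In this example favorable data do replace completeness, but only by giving up even coverage.

## 6 Discussions and Related Work

In the environments studied here, concentratability can always be made constant, and it does not determine the rate under realizability. The rate is determined by $\omega_p$. For steerable bases, no choice of data keeps the exponent bounded as the horizon grows.

**Origins of the techniques.** Pairwise comparison under realizability alone is due to Xie and Jiang (2021). Using differences of candidates as test functions, as (2) does for $p=2$, is close to the LSTD-Tournament of Liu et al. (2025). The condition $\gamma\omega_p<1$ is a form of $L^p$ dissipativity in the sense of Lumer and Phillips (1961). Kolter (2011) adjusted the sampling distribution to enforce a related condition for linear TD.

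Appendix B hides Bellman errors among states with equal value profiles. This idea comes from Foster et al. (2022) and from Jia et al. (2024), who showed that concentratability in an aggregated model governs policy evaluation. What is new here is the ladder, which produces a hard aggregation for every $\mu$, together with the exact exponent and the dichotomy.

**Limitations.** Theorem 1 holds in every MDP, but the matching lower bound uses many contexts, random ending, and the option to leave at $s_0$. The data are independent transitions, and we do not determine the exponent for whole trajectories. We also leave open the $\epsilon^{o(1)}$ factor in Theorem 3.

## References

- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022. arXiv:2111.10919.
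- Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024. arXiv:2403.17091.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- J. Z. Kolter. The fixed points of off-policy TD. NeurIPS, 2011.
- P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. 2025.
- G. Lumer and R. S. Phillips. Dissipative operators in a Banach space. Pacific Journal of Mathematics, 1961.
- R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. JMLR, 2016.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Transactions on Automatic Control, 1997.
- L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.
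- T. Xie and N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

## A Proof of Theorem 1

Let $D(f,g)=\mathbb E_\mu[u_{f,g}^p+u_{g,f}^p]$.

**Expectations.** Since $Q^\star=\mathcal TQ^\star$,
$$\mathbb E\,\mathcal L(Q^\star;g)=-\tfrac{1-\kappa}2D(Q^\star,g).$$
For a general $f$ we have $f-\mathcal Tf=(f-Q^\star)-\gamma P(V_f-V^\star)$. Take $\pi=\pi_f$ and $w(s)=u_{f,Q^\star}(s,\pi(s))$. Then $V_f-V^\star\le w$, so
$$\mathbb E_\mu\big[u_{f,Q^\star}^{p-1}(f-\mathcal Tf)\big]\ge\sum_s\mu^\pi(s)\big(w^p-\gamma w^{p-1}P^\pi w\big)(s)\ge(1-\kappa)\,\mathbb E_\mu u_{f,Q^\star}^p .$$
Next take $\pi=\pi^\star$ and $w(s)=u_{Q^\star,f}(s,\pi(s))$. Then $V^\star-V_f\le w$, and in the same way
$$\mathbb E_\mu\big[u_{Q^\star,f}^{p-1}(\mathcal Tf-f)\big]\ge(1-\kappa)\,\mathbb E_\mu u_{Q^\star,f}^p.$$
Adding the two inequalities gives $\mathbb E\,\mathcal L(f;Q^\star)\ge\frac{1-\kappa}2D(f,Q^\star)$.

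**Concentration.** The functions $u_{f,g}$ and $u_{g,f}$ have disjoint supports. So (2) is at most $\frac32(u_{f,g}+u_{g,f})^{p-1}\le\frac32$ in absolute value. Because $2p-2\ge p$, its second moment is at most $\frac94D(f,g)$.

Let $\Lambda=\ln(2|\mathcal F|/\delta)$. Apply the one-sided Bernstein inequality to the upper tails of all $\mathcal L(Q^\star;g)$ and the lower tails of all $\mathcal L(f;Q^\star)$. With probability at least $1-\delta$, each deviation is at most
$$\sqrt{\frac{9D\Lambda}{2n}}+\frac{2\Lambda}n\le\frac{1-\kappa}4D+e,\qquad e:=\frac{7\Lambda}{(1-\kappa)n}.$$
On this event,
$$\tfrac{1-\kappa}4D(\hat f,Q^\star)-e\le\mathcal L(\hat f;Q^\star)\le\max_g\mathcal L(Q^\star;g)\le e,$$
and hence
$$D(\hat f,Q^\star)\le\frac{56\Lambda}{(1-\kappa)^2n}.\tag{5}$$

**Policy loss.** Since $\pi_{\hat f}$ is greedy for $\hat f$,
$$V^\star(s)-Q^\star(s,\pi_{\hat f}(s))\le u_{Q^\star,\hat f}(s,\pi^\star(s))+u_{\hat f,Q^\star}(s,\pi_{\hat f}(s)).$$
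By Hölder's inequality and concentratability, each term on the right has expectation at most $(CD(\hat f,Q^\star))^{1/p}$ at any step of $\pi_{\hat f}$. The performance difference identity (Kakade and Langford, 2002) states that
$$v^\star-v^\pi=\sum_{h\ge1}\gamma^{h-1}\,\mathbb E^\pi[V^\star(s_h)-Q^\star(s_h,a_h)].$$
Together with (5), this proves the theorem. ∎

## B Proof of Lemma 4

Let $n\le\rho^L$ and $\lambda=1-\gamma$. Choose $\tau>0$ with $2nL\sqrt\tau+4n^2\tau\le1/10$, and take $N\ge\max\{2/\tau,\ 100/(\sigma\varphi_0)^2\}$. Let $\mu$ be arbitrary. After a perturbation that moves the law of any $n$-sample dataset by at most $1/100$ in total variation, we may assume that $\mu$ has full support. For $n_\xi$, we perturb only the masses of the contexts and of the actions at $s_0$.

**Step 1: fixing the offsets.** Call a context *light* if its $\mu$-mass is at most $\tau$. At least $N/2$ contexts are light. Let $X$ be the set of light contexts and take the assumed ladder. At each light state $(x,z)$, rename the actions so that $\pi_x(z)$ is action $1$.

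Set $U=\sigma\varphi\circ\mathrm{lev}$ on light contexts and $U=0$ on the others. Define
$$B((x,z),a)=\beta\sum_{z'}\Gamma(z'|z,a)\,U(x,z').$$
By (i), $|B(s,a)-U(s)|\le\lambda/16$ everywhere. Put
$$d_i=\sum_{s\text{ light},\ \mathrm{lev}(s)=i}\mu(s,1)\big(U(s)-B(s,1)\big),\qquad d=\sum_{i=0}^L|d_i|.$$

For $i<L$, equation (4) gives $\mathbb Ed_i=0$. The contributions of different contexts are independent, and each is bounded by the mass of its context. Thus $\mathbb E|d_i|\le\sqrt\tau$. Level $L$ requires $j_x\ge L$, so $\mathbb E|d_L|\le\rho^{-L}/16$.

Let $\bar U$ be the average of $U(x,z)$ for uniform $x$ and $z\sim\eta$. By (ii) its mean is at least $\sigma\varphi_0/2$, and its variance is at most $1/N$. Markov's and Chebyshev's inequalities show that some choice of offsets satisfies both
$$d\le\rho^{-L}/8+2L\sqrt\tau\qquad\text{and}\qquad\bar U>\sigma\varphi_0/3.$$
Fix these offsets.

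**Step 2: two realizable instances.** For a light state $s$, set $\bar B(s,1)=U(s)$. For $a\ne1$, let $\bar B(s,a)$ be the $\mu(\cdot,a)$-weighted average of $B(\cdot,a)$ over the light states at the level of $s$. On the other contexts set $\bar B=0$. Then $|\bar B-U|\le\lambda/16$ and $|\bar B-B|\le\lambda/8$.

Inside the contexts define
$$g(s,a)=\tfrac14-\tfrac\lambda{16}\,\mathbb I[a\ne1],\qquad f=g+\bar B.$$
Then $V_g=\frac14$ and $V_f=\frac14+U$. On light states, both functions depend only on the level and the action. Define the payoffs
$$b_g(s,a)=\tfrac{1+\gamma}4-\tfrac1{16}\,\mathbb I[a\ne1],\qquad b_f=b_g+(\bar B-B)/\lambda .$$
Both lie in $[0,1]$. Substitution gives $g=\lambda b_g+\beta\Gamma V_g$ and $f=\lambda b_f+\beta\Gamma V_f$.

At $s_0$, let every leaving action have payoff $\gamma(\frac14+\bar U/2)$ in both instances, and extend $f$ and $g$ to $s_0$ by their Bellman equations. Then $Q^\star=g$ under $b_g$ and $Q^\star=f$ under $b_f$. Both instances use the class $\mathcal F=\{f,g\}$.

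Entering is worth $\gamma/4$ under $b_g$ and $\gamma(\frac14+\bar U)$ under $b_f$. Since $\epsilon<\gamma\bar U/4$, an $\epsilon$-optimal policy enters with probability below $1/2$ in the first instance and above $1/2$ in the second.

Rename the light states by a uniformly random permutation. If an algorithm succeeds with probability $2/3$ on both instances, the laws of its two inputs must be at total variation distance at least $1/3$.

**Step 3: the inputs are close.** *Reduce* each sample as follows. If it starts at a light state and ends the episode, keep only its level, action, and reward. Otherwise keep the whole sample under the original state names.

Samples of the second kind have the same law in both instances. For the first kind, the probabilities of $(i,a,r)$ differ by
$$\pm\sum_{s\text{ light},\ \mathrm{lev}(s)=i}\mu(s,a)\,(\bar B-B)(s,a).$$
This is $0$ for $a\ne1$ and $\pm d_i$ for $a=1$. So the reduced datasets are at distance at most $nd$.

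From a reduced dataset, build a *simulated* dataset by replacing each $(i,a,r)$ with $(\tilde s,a,r,\mathrm{end})$. Here $\tilde s$ is drawn proportionally to $\mu(\cdot,a)$ among the light states at level $i$. This procedure does not depend on the instance. Apart from rewards, simulated and true samples have the same law.

A sample touches a given light context with probability at most $\tau+1/N\le2\tau$, where $1/N$ accounts for entering transitions. Hence, with probability at least $1-2n^2\tau$, neither the true nor the simulated dataset has two samples that touch the same light context.

On that event, a level-preserving permutation of the light states carries the true dataset to the simulated one. This permutation fixes $f$ and $g$. After uniformly random renaming, the two datasets, together with $\mathcal F$, therefore have the same conditional law.

It follows that the inputs under $b_f$ and $b_g$ are at distance at most
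$$nd+4n^2\tau+\tfrac2{100}\le\tfrac18+\tfrac1{10}+\tfrac2{100}<\tfrac13 .$$
So no algorithm succeeds on both instances. ∎

## C Proof of Theorem 3

### C.1 Upper Bound

Normalize $\xi$ to a probability vector, and suppose that $\beta\omega_p(\xi)\le\kappa_0<1$. Let $t=(1-\kappa_0)\xi_{\min}/4$, and set
$$\mu(s_0,a)=t/|\mathcal A|,\qquad\mu((x,z),a)=(1-t)\,\xi(z,a)/N.$$
Every policy visits a given context with probability at most $1/N$. Hence $C\le|\mathcal A|/t$.

To bound $\omega_p(P,\mu)$, sum the inequality $\beta\omega_p(\xi)\le\kappa_0$ over the contexts. For the entering action use $w(s_0)^{p-1}\bar w\le w(s_0)^p+\overline{w^p}$, where a bar denotes the average over the entry distribution. This gives
$$\gamma\,\omega_p(P,\mu)\le\max\{\gamma,\ \kappa_0+2t/\xi_{\min}\}=\max\{\gamma,\ (1+\kappa_0)/2\}.$$
These bounds depend neither on $N$ nor on the names. Theorem 1 yields
$$n^\star(\epsilon)\le n_\xi(\epsilon)=O\left(\frac{|\mathcal A|\ln K}{\xi_{\min}(1-\kappa_0)\min\{1-\gamma,1-\kappa_0\}^2}\Big(\frac2{(1-\gamma)\epsilon}\Big)^p\right).\tag{6}$$
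Taking $p$ close to $p(\xi)$, and $\xi$ close to optimal, proves both upper bounds.

### C.2 Lower Bound

The bound $\Omega(\epsilon^{-2})$ always holds. Set all payoffs inside the contexts to $(1+\gamma)/4$, so that entering is worth $\gamma/4$, and let leaving pay $\gamma/4\pm3\epsilon$. An $\epsilon$-optimal policy identifies the sign, while one sample has KL divergence $O(\epsilon^2)$ under any $\mu$.

For larger exponents, we convert a maximizer of (1) into heights, with constants that do not depend on the weights.

**Lemma 9.** *Fix a base, $\gamma$, and $2\le p<q$. There are $\theta>1$ and an integer $k\ge1$ with the following property. For every positive $\xi$ with $\beta\omega_q(\xi)\ge1$, there are a policy $\pi$ and heights $\ell$ such that*
$$\sum_{z:\,\ell(z)>-\infty}\xi^\pi(z)\,\theta^{p\ell(z)}\Big(\beta\sum_{z'}\Gamma^\pi(z'|z)\,\theta^{\min\{\ell(z')-\ell(z),\,k\}}-1\Big)\ge0.\tag{7}$$

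*Proof.* Let $\alpha=q/p$. Since $\beta^{1-\alpha}>1$, we can choose $t\in(0,1)$ and $\theta>1$ with $\beta((1-t)/\beta)^\alpha\ge\theta^{p+1}$. Let $\Gamma_{\min}$ be the least positive transition probability. Choose in turn an integer $k_0$, a number $M\ge1$, and an integer $k\ge k_0$ such that
$$\beta\,\Gamma_{\min}\theta^{k_0}\ge2,\qquad|\mathcal Z|\,\theta^{pk_0}M^{1-q}\le t,\qquad\theta^k\ge M^\alpha .$$
Let $(\pi,w)$ attain $\omega_q(\xi)$, and write $m=\xi^\pi$.

*Case 1: some $z\ne z'$ have $\Gamma^\pi(z'|z)>0$ and $m(z)\ge\theta^{pk_0}m(z')$.* Set $\ell(z')=0$, $\ell(z)=-k_0$, and $\ell=-\infty$ elsewhere. The left side of (7) is at least $m(z)\theta^{-pk_0}-m(z')\ge0$.

*Case 2: there is no such pair.* Normalize $w$ so that $\sum_zm(z)w(z)^q=1$. Draw $z\sim mw^q$ and $z'\sim\Gamma^\pi(\cdot|z)$, and put $Y=w(z')/w(z)$. Then $\mathbb EY\ge1/\beta$. Since $Y>M$ forces $z\ne z'$,
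$$\mathbb E\big[Y\,\mathbb I[Y>M]\big]\le\sum_{z,z'}\theta^{pk_0}m(z')\,\Gamma^\pi(z'|z)\,M^{1-q}w(z')^q\le t.$$
So $\mathbb E\min\{Y,M\}\ge(1-t)/\beta$. By Jensen's inequality, $\beta\,\mathbb E[\min\{Y,M\}^\alpha]\ge\theta^{p+1}$.

Let $y=(w/\max w)^\alpha$ and $\ell=\lceil\log_\theta y\rceil$. Then $y^p$ is proportional to $w^q$, and
$$y^p\le\theta^{p\ell}\le\theta^py^p,\qquad\theta^{\min\{\ell(z')-\ell(z),k\}}\ge\min\{Y,M\}^\alpha/\theta .$$
The terms of (7) that contain $\beta$ therefore sum to at least $\theta^p\sum_zm(z)y(z)^p\ge\sum_zm(z)\theta^{p\ell(z)}$. ∎

Now let $2<p<q<p^\star$. The restriction of a fully supported $\mu$ to any context satisfies $\beta\omega_q\ge1$. So Lemma 9 supplies $(\pi_x,\ell_x)$ for every $x$. Use this ladder with $\rho=\theta^p$ and any $L\ge1$.

Define $\psi(L)=1$ and $\psi(i)=\theta^{-L-k}(\theta^i-1)$ for $i<L$. Consider a transition from a level $0<i<L$, with height difference $H=\ell_x(z')-\ell_x(z)$. Whether or not clipping occurs, the next level $i'$ satisfies
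$$\psi(i')\ge\theta^{-L-k}\big(\theta^{i+\min\{H,k\}}-1\big).$$
By (3), the states at level $i$ carry the weights that appear in (7). Summing (7) over the contexts gives
$$\beta(G\psi)(i)\ge\theta^{-L-k}(\theta^i-\beta)\ge\psi(i).$$
The inequality $\beta G\psi\ge\psi$ also holds at level $0$, where $\psi=0$. Comparing with (4), the function $\psi-\varphi$ cannot have a positive maximum, because $\beta<1$. Hence $\varphi\ge\psi$.

A state of height $0$ has level at least $1$ with probability $\theta^{-p}$. So condition (ii) holds with $\varphi_0=\eta_{\min}\theta^{-p}(\theta-1)\theta^{-L-k}$. Condition (i) holds with $\sigma=(1-\gamma)/16$, since $\varphi\in[0,1]$.

Lemma 4 now gives $n^\star(c\,\theta^{-L})>\theta^{pL}$ for all $L\ge1$, with $c>0$ independent of $L$. Thus $n^\star(\epsilon)=\Omega(\epsilon^{-p})$, and we let $p\uparrow p^\star$. The proof for $n_\xi$ is the same with $q<p(\xi)$. ∎

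## D Proof of Theorem 6

Fix a context $x$. By the definition of $\Delta$, there are a policy $\pi_x$ and a set $W\subset\mathcal Z$ such that
$$(m\Gamma^{\pi_x})(W)-m(W)\ge\Delta,$$
where $m(z)$ is $\mu((x,z),\pi_x(z))$ normalized to a probability vector. Let $F_+$ and $F_-$ be the one-step flows under $m$ into and out of $W$. Then $F_+-F_-\ge\Delta$.

Set $\ell_x=0$ on $W$ and $\ell_x=-1$ elsewhere, and take $\rho=1+\Delta/2$. Levels within a context differ by at most one, so $G$ is a birth-and-death chain.

**Drift.** At a level $0<i<L$, equation (3) shows that the mean step within context $x$ is
$$\frac{F_+/\rho-F_-}{m(W)+m(W^c)/\rho}\ge\frac{\Delta-(\rho-1)}{\rho}\ge\frac\Delta3 .$$
Level $0$ consists of all states when $j_x=0$ and of $W^c$ when $j_x=1$. Its mean step is
$$\frac{F_+/\rho}{1+m(W^c)/\rho}\ge\frac{\Delta}{\rho+1}\ge\frac\Delta3 .$$
Each row of $G$ is a mixture over contexts, so $G$ has drift at least $\Delta/3$ at every level below $L$.

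**Potential.** Let $\theta=\beta^{-3/\Delta}$, and let $I_t$ be the chain $G$ started at $i<L$. By Jensen's inequality, $\beta^t\theta^{I_t}$ is a bounded submartingale until the hitting time $T_{i+1}$. Optional stopping gives $\mathbb E_i[\beta^{T_{i+1}}]\ge1/\theta$. Since $\varphi(i)=\mathbb E_i[\beta^{T_{i+1}}]\,\varphi(i+1)$,
$$\varphi(i+1)/\theta\le\varphi(i)\le\varphi(i+1).$$
Condition (ii) therefore holds with $\varphi_0=\theta^{-L}$. For $|i-i'|\le1$,
$$|\varphi(i)-\beta\varphi(i')|\le(1-\beta)+(1-\beta^{3/\Delta})\le\frac{4(1-\beta)}\Delta\le\frac{8(1-\gamma)}\Delta ,$$
so condition (i) holds with $\sigma=\Delta/128$.

**Conclusion.** Because $\gamma\ge1/2$, Lemma 4 applies with $L=\lfloor\log_\theta(\Delta/(3072\epsilon))\rfloor$. It gives
$$n^\star(\epsilon)>\rho^L\ge\frac23\Big(\frac\Delta{3072\,\epsilon}\Big)^{\ln\rho/\ln\theta}.$$
Finally, $\ln\rho\ge\Delta/3$ and $\ln\theta=(6/\Delta)\ln(1/\gamma)\le(12\ln2)(1-\gamma)/\Delta$. The exponent is therefore at least $\Delta^2/(25(1-\gamma))$. ∎
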